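# The entropy polynomial of an invariant measure of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *block model* of order $k$ is an exchangeable random labeling of the sets of at most $k$ natural numbers by finitely many labels, in which each label is drawn afresh given the labels of the proper subsets. An invariant measure has *finite type* if it is the distribution of a structure, in a countable relational language, that is quantifier-free definable from a block model. Every step hypergraphon gives such a measure. We show that the entropy function of a measure of finite type is a polynomial of degree at most $k$, up to an error $O(e^{-cn})$. For step hypergraphons, a theorem of Ackerman, Freer and Patel gives the term of degree $k$. We also show that a block model has only finitely many invariant sub-$\sigma$-algebras. Hence only finitely many polynomials occur among all structures definable from it. Moreover, each such structure is determined on $n$ points, with exponentially small probability of error, by a fixed finite set of its relations.

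## 1. Introduction

A probability measure $\mu$ on the structures with underlying set $\mathbb N$ is *invariant* if it is unchanged by permutations of $\mathbb N$. Its *entropy function* $\mathrm{Ent}(\mu)$ assigns to $n$ the Shannon entropy of the substructure that a sample induces on $\{0,\dots,n-1\}$. Ackerman, Freer and Patel [AFP18] studied this function as an indication of the complexity of $\mu$. They showed that quantifier-free interdefinitions preserve it, and asked which functions occur.

For a finite language whose relations all have arity $k$, and a measure sampled from an extended hypergraphon $W$, they proved that $\mathrm{Ent}(\mu)(n)/\binom nk$ tends to the mean entropy of $W$ [AFP18, Theorem 2.7]. The case of graphs is due to Aldous [Ald85] and Janson [Jan13]. In general the error can be arbitrarily large within $o(n^k)$; see [HN13] and [AFP18, Theorem 3.5]. Explicit entropy bounds for piecewise Hölder graphons appear in [LM26].

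In this paper we determine the form of the whole entropy function, down to its constant term, for measures generated by finitely many hidden labels. We define these measures of *finite type* in §1.2. They include the samples from step hypergraphons, which are the approximating objects of hypergraph regularity theory [ES12].

For a step graphon the answer is elementary. After merging twin classes, one can recover the classes of the vertices up to the finite automorphism group $\Gamma$ of the graphon (see [LS15] for this group). If $\pi$ is the distribution of a vertex's class, the entropy is therefore
$$C\binom n2+H(\pi)\,n-\log|\Gamma|+O(e^{-cn}).$$
Recovery of vertex classes has also been studied for hypergraphs, for example in [ZT21].

Once labels are carried by pairs and larger sets, the ambiguity in the labels can grow with $n$. For example, take a random graph with edge probability $p$, and keep only the hypergraph of triples that span an odd number of edges. When $p\ne\frac12$, the codegrees reveal the graph, and the entropy is exponentially close to $h(p)\binom n2$, where $h$ is the binary entropy. When $p=\frac12$, each hypergraph comes from $2^{n-1}$ equally likely graphs, and the entropy is $\binom n2-n+1$. A general theorem has to allow for such ambiguities at every level.

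In Section 2 we prove the estimate on which the rest depends (Theorem 2.4). For a measure of finite type, everything that the infinite structure reveals about the labels on $n$ points is already revealed by the substructure on those same points, up to exponentially small entropy.

In Section 3 we prove our first main result, Theorem 3.5. If $\mu$ has finite type, with labels on sets of size at most $k$, then there are reals $a_0,\dots,a_k$ and $c>0$ such that
$$\mathrm{Ent}(\mu)(n)=\sum_{j=0}^k a_j\binom nj+O(e^{-cn}).$$
In fact the log-probability of the sample is itself a sum of local terms, up to an error that is exponentially small in $L^1$. The language may be infinite and of unbounded arity.

In Section 4 we prove our second main result, Theorem 4.4: a block model has only finitely many invariant sub-$\sigma$-algebras. Theorem 4.5 draws three consequences for the structures definable from a given block model.

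- Only finitely many entropy polynomials occur among them.
- Each has a finite sublanguage that carries all but an exponentially small amount of its entropy.
- If the block model is ergodic, the conditional entropy of one such structure given another either grows polynomially or converges to the logarithm of an integer.

Two bodies of earlier work are close to these results. The first concerns linear functions of the labels. Church, Ellenberg, Farb and Nagpal [CEF15, CEFN14] proved that a finitely generated FI-module over a field is Noetherian and has eventually polynomial dimension; related chain conditions go back to Ahlbrandt–Ziegler [AZ86]. Our theorems are non-linear counterparts, and they recover polynomiality over finite fields. Our induction, which distinguishes one more point at each step, is analogous to the use of the shift functor in that theory.

The second is Thomas's conjecture [Tho91] that a countable homogeneous structure in a finite relational language has finitely many reducts. Thomas proved it for the random graph and the random uniform hypergraphs [Tho91, Tho96]. The invariant $\sigma$-algebras of an ergodic block model embed into the reducts of a homogeneous structure, so their finiteness is predicted by the conjecture, and in those cases it follows from his work. We prove this prediction for all block models. We do not prove the conjecture for these structures, since not every reduct arises in this way.

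### 1.1. Preliminaries

Write $[n]=\{0,\dots,n-1\}$, and write $A+v$ for $A\cup\{v\}$ when $v\notin A$. Languages are countable and relational, and relation symbols of arity $0$ are allowed. If $X$ is a structure on $\mathbb N$ and $S$ is finite, then $X_S$ denotes the induced substructure on $S$. In particular, $X_\emptyset$ records the relations of arity $0$. If $Y$ has distribution $\mu$, we write $\mu_n$ for the distribution of $Y_{[n]}$. Thus $\mathrm{Ent}(\mu)(n)=H(Y_{[n]})$.

Logarithms are to base $2$. We write $H(\cdot\mid\cdot)$ for averaged conditional entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information. All $\sigma$-algebras are taken modulo null sets. We identify a finite-valued random variable with the $\sigma$-algebra that it generates, and a finite $\sigma$-algebra with the random variable that names its atom.

The **information** $\iota(Z)$ of a finite-valued $Z$ is the random variable equal to $-\log\mathbb P(Z=z)$ on the event $Z=z$. If $Z$ is a function of $Z'$, then
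$$\iota(Z')-\iota(Z)\ge0\qquad\text{and}\qquad \mathbb E\bigl(\iota(Z')-\iota(Z)\bigr)=H(Z'\mid Z).\tag{1}$$

A quantity indexed by finite sets $A$ is **negligible** if its absolute value is at most $Ce^{-c|A|}$ for some $C,c>0$. For random variables, we write $f_A\approx f'_A$ when $\|f_A-f'_A\|_1$ is negligible. The constants may depend on all the objects under discussion other than $A$.

**Lemma 1.1.** *Let $Z$ and $V$ be finite-valued, with $Z$ taking at most $M$ values. Let $\varepsilon$ be the least probability of error in guessing $Z$ from $V$. Then*
$$\varepsilon\le H(Z\mid V)\le 2\sqrt\varepsilon+\varepsilon\log M.$$

*Proof.* A distribution whose largest atom has mass $p$ has entropy at least $-\log p\ge1-p$. This gives the first inequality. The second is Fano's inequality [CT06, §2.10], together with $h(\varepsilon)\le2\sqrt\varepsilon$. ∎

### 1.2. Block models and measures of finite type

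The following sampling scheme is a finite version of those in [Aus08] and [CrT18].

**Definition 1.2.** Let $k\ge1$. A **block model of order $k$** is a random structure $X$ on $\mathbb N$, in a finite language with arities at most $k$, such that:

- the distribution of $X$ is invariant;
- for every finite $S$, the structure $X_S$ is conditionally independent of $(X_T)_{T\not\supseteq S}$ given $(X_T)_{T\subsetneq S}$.

Here $T$ ranges over finite sets. By the randomization lemma for kernels [Kal02, Lemma 3.22], a block model can be realized recursively as
$$X_S=f_S\bigl((X_T)_{T\subsetneq S},\zeta_S\bigr),\tag{2}$$
where the $\zeta_S$ are independent uniform variables.

**Lemma 1.3.** *Let $X$ be a block model of order $k$.*

(a) *There is a real function $\kappa$ on isomorphism types such that, for every finite $A$,*
$$\iota(X_A)=\sum_{S\subseteq A,\ |S|\le k}\kappa(X_S).$$

(b) *Let $\mathcal K$ be a family of finite sets that is closed under subsets. Let $B_1,\dots,B_m$ be finite sets whose pairwise intersections lie in $\mathcal K$. Then the $X_{B_i}$ are conditionally independent given $(X_T)_{T\in\mathcal K}$. The conditional distribution of $X_{B_i}$ depends only on those $X_T$ with $T\in\mathcal K$ and $T\subseteq B_i$.*

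*Proof.* For (a), expose the $X_S$ in order of size, and let $\kappa(X_S)$ be minus the logarithm of the conditional probability of $X_S$ given its proper substructures. This probability is $1$ when $|S|>k$.

For (b), use (2). The structure $X_{B_i}$ is a function of the indicated $X_T$ and of the $\zeta_S$ with $S\subseteq B_i$ and $S\notin\mathcal K$. These collections of uniform variables are disjoint for distinct $i$, and are independent of $(X_T)_{T\in\mathcal K}$. ∎

**Definition 1.4.** A random structure $Y$ on $\mathbb N$, in a countable language, is **definable from** $X$ if each of its relations is defined in $X$ by a fixed quantifier-free formula. An invariant measure has **finite type of order $k$** if it is the distribution of a structure definable from a block model of order $k$.

We will see after Lemma 2.2 that allowing quantifiers gives nothing new.

We recall the sampling procedure of [AFP18, §2]. Let $L$ be finite, with all relations of arity $k$. An *extended $L$-hypergraphon* $W$ assigns a distribution on quantifier-free types of $k$ distinct points to each family $(z_S)_{S\subsetneq[k]}$ of points of $[0,1]$. It does so measurably and compatibly with permutations of $[k]$. To sample $G(\mathbb N,W)$, choose independent uniform $\zeta_S$ for $|S|<k$. Then draw the type of each $k$-set $J$ independently from $W((\zeta_S)_{S\subsetneq J})$. Relations fail on tuples with repeated entries.

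We call $W$ a **step** hypergraphon if it is constant on products of cells of some finite Borel partition of $[0,1]$.

**Lemma 1.5.** *If $W$ is a step hypergraphon, then the distribution of $G(\mathbb N,W)$ has finite type of order $k$.*

*Proof.* For each $j<k$ and each cell, add to $G(\mathbb N,W)$ a symmetric $j$-ary relation recording the $j$-sets $S$ for which $\zeta_S$ lies in that cell. The result is a block model, and $G(\mathbb N,W)$ is its reduct to $L$. ∎

## 2. Factors and their recovery from finite samples

In this section we compare what a finite sample reveals about a block model with what an infinite sample reveals. The proof is by induction on a finite set $R$ of distinguished points, where only labels on sets containing $R$ may be hidden. The case of interest is $R=\emptyset$, and the induction starts from $|R|>k$, where nothing is hidden.

*For the rest of the paper, fix a block model $X$ of order $k$. We work on the space of structures equipped with the distribution of $X$, so that permutations of $\mathbb N$ act on events and random variables.*

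For finite $R$, let $G_R$ be the group of finitely supported permutations that fix $R$ pointwise, and put
$$\mathcal B^R=\sigma(X_T:T\not\supseteq R).$$
Note that $\mathcal B^\emptyset$ is trivial. Once $R$ is specified, $A$ and $B$ denote finite subsets of $\mathbb N\setminus R$.

**Definition 2.1.** An **$R$-factor** is a $G_R$-invariant $\sigma$-algebra $\mathcal F$ with $\mathcal B^R\subseteq\mathcal F\subseteq\sigma(X)$. We write
$$\mathcal F_A=\mathcal F\cap\sigma(X_{R\cup A}).$$
A **factor** is an $\emptyset$-factor.

An **observation rooted at $R$** is an increasing, $G_R$-equivariant family $(O_A)$ of finite $\sigma$-algebras such that
$$\sigma(X_T:T\subseteq R\cup A,\ T\not\supseteq R)\subseteq O_A\subseteq\sigma(X_{R\cup A}).$$
It **generates** the $R$-factor $\bigvee_AO_A$.

If $Y$ is definable from $X$, then $(\sigma(Y_A))$ is an observation rooted at $\emptyset$ that generates $\sigma(Y)$. Whenever $O$ generates $\mathcal F$, we have $O_A\subseteq\mathcal F_A$. The inclusion can be strict.

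**Lemma 2.2.** *Let $\mathcal F$ be an $R$-factor.*

(a) *Every $G_R$-invariant event lies in $\sigma(X_R)$.*

(b) *$X_{R\cup A}$ and $\mathcal F$ are conditionally independent given $\mathcal F_A$. The family $(\mathcal F_A)$ is an observation that generates $\mathcal F$.*

(c) *Suppose that $O$ generates $\mathcal F$, and fix $A$. Then $H(\mathcal F_A\mid O_{A\cup B})$ is negligible as a function of $B$.*

*Proof.* We first claim that for finite $S$ and integrable $f$, the variable $\mathbb E(f\mid X_S)$ is an $L^1$-limit of averages of $G_S$-translates of $f$. Suppose that $f$ depends only on $X_{S\cup U}$, with $U$ finite and disjoint from $S$. By Lemma 1.3(b), translates that move $U$ to disjoint sets are conditionally i.i.d. given $X_S$, so the law of large numbers applies. The general case follows by approximation in $L^1$.

Taking $S=R$ gives (a). Taking $S=R\cup A$ shows that if $f$ is $\mathcal F$-measurable, then so is $\mathbb E(f\mid X_{R\cup A})$. This variable therefore equals $\mathbb E(f\mid\mathcal F_A)$, which is the conditional independence in (b). These conditional expectations converge to $f$ as $A$ increases, so the $\mathcal F_A$ generate $\mathcal F$. The remaining conditions on an observation are immediate.

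For (c), consider the finitely many values of $X_{R\cup A}$ that have positive probability. By (b), two of them lie in the same atom of $\mathcal F_A$ exactly when they give the same conditional probability to every event of $\mathcal F$. The algebra $\bigcup_UO_{A\cup U}$ generates $\mathcal F$. Hence there is one finite nonempty $U$, disjoint from $R\cup A$, such that values in different atoms give different conditional distributions to $O_{A\cup U}$.

The set $B\setminus A$ contains $\lfloor|B\setminus A|/|U|\rfloor$ disjoint copies of $U$. The corresponding translates of $O_{A\cup U}$ are contained in $O_{A\cup B}$ and are conditionally i.i.d. given $X_{R\cup A}$. By Hoeffding's inequality, their empirical distribution identifies the atom of $\mathcal F_A$ with negligible probability of error. Now apply Lemma 1.1. ∎

Suppose that a structure $Y$ is obtained from $X$ by any equivariant Borel map, such as a first-order or infinitary definition. By (a), each event $Y\models\rho(\bar a)$ is almost surely determined by the quantifier-free type of $\bar a$ in $X$. So $Y$ agrees almost surely with a structure definable from $X$.

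The constants in Lemma 2.2(c) depend on $A$, and the estimate uses many points outside $A$. To remove both restrictions we add one point at a time.

**Definition 2.3.** Let $\mathcal F$ be an $R$-factor generated by $O$, and let $v\notin R$. The **links** of $\mathcal F$ and $O$ at $v$ are
$$\mathcal F^v=\mathcal F\vee\mathcal B^{\{v\}},\qquad O^v_A=O_{A+v}\vee\sigma(X_{R\cup A})\quad(v\notin A).$$

A set that does not contain $R+v$ either omits $v$ or does not contain $R$. It follows that $O^v$ is an observation rooted at $R+v$, and that it generates the $(R+v)$-factor $\mathcal F^v$. In accordance with Definition 2.1, we write $\mathcal F^v_A=\mathcal F^v\cap\sigma(X_{R\cup A+v})$. This $\sigma$-algebra contains $\mathcal F_{A+v}$.

The third step of the next proof is modeled on the squaring of the Bhattacharyya parameter in coding theory; compare [Arı09].

**Theorem 2.4.** *Let $O$ be an observation rooted at $R$, and let $\mathcal F$ be the $R$-factor that it generates. Then $H(\mathcal F_A\mid O_A)$ is negligible.*

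*Proof.* We use downward induction on $|R|$. If $|R|>k$, then no instance of a relation involves all of $R$. Hence $O_A=\sigma(X_{R\cup A})=\mathcal F_A$.

Now suppose that the theorem holds for roots of size $|R|+1$. By symmetry, $H(\mathcal F_A\mid O_A)$ depends only on $n=|A|$; call it $D(n)$.

*Step 1: extending from a subset.* By Lemma 2.2(b),
$$H(\mathcal F_{A+v}\mid\mathcal F_A\vee O_{A+v})=H(\mathcal F_{A+v}\mid O^v_A)\le H(\mathcal F^v_A\mid O^v_A).$$
The last quantity is negligible by induction. Let $B\subseteq A$, and add the points of $A\setminus B$ one at a time. The chain rule and a geometric sum give constants $C_0,c_0>0$ such that
$$H(\mathcal F_A\mid\mathcal F_B\vee O_A)\le C_0e^{-c_0|B|}\qquad\text{for all }B\subseteq A.\tag{3}$$

*Step 2: convergence to zero.* For $B\subseteq A$, inequality (3) gives
$$D(|A|)\le H(\mathcal F_B\mid O_A)+C_0e^{-c_0|B|}.$$
Let $A$ grow with $B$ fixed, using Lemma 2.2(c), and then let $B$ grow. We obtain $D(n)\to0$.

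*Step 3: a quadratic recursion.* Fix an atom $\Omega_0$ of $\mathcal F_\emptyset$. In this step and the next, all probabilities and expectations are conditioned on $\Omega_0$. This conditioning preserves $G_R$-invariance, and it multiplies our bounds on conditional entropies by at most a constant.

If $A_1$ and $A_2$ are disjoint, then $\mathcal F_{A_1}$ and $\mathcal F_{A_2}$ are now independent. Indeed, they are conditionally independent given $X_R$ by Lemma 1.3(b), and their conditional distributions given $X_R$ are constant on $\Omega_0$ by Lemma 2.2(b).

Let $\varepsilon_A$ be the conditional probability, given $O_A$, that the best guess of $\mathcal F_A$ from $O_A$ is wrong. Put
$$\beta(n)=\mathbb E\sqrt{\varepsilon_A}\qquad(|A|=n).$$
By Step 2 and Lemma 1.1, we have $\beta(n)\to0$.

Split $A$ into parts $A_1,A_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $E_i\in\mathcal F_{A_i}$ be the event that the best guess of $\mathcal F_{A_i}$ from $O_{A_i}$ is wrong. By (3) and Lemma 1.1, for each $i$ there is a rule that guesses $\mathcal F_A$ from $\mathcal F_{A_i}$ and $O_A$ with negligible probability of error. Define it arbitrarily on inconsistent inputs. Let $F$ be the event that at least one of the two rules fails on the true inputs.

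Let $t_i$ be the output of the $i$th rule when $\mathcal F_{A_i}$ is replaced by its best guess from $O_{A_i}$. Then $t_i$ is $O_A$-measurable, and it is correct outside $E_i\cup F$. Put
$$q_i=\mathbb P(E_i\mid O_A),\qquad q_{12}=\mathbb P(E_1\cap E_2\mid O_A),\qquad f=\mathbb P(F\mid O_A).$$

Where $t_1=t_2$, the common guess is correct outside $(E_1\cap E_2)\cup F$, so $\varepsilon_A\le q_{12}+f$. Where $t_1\ne t_2$, one of the guesses is wrong, so $q_1+q_2+f\ge1$. In that case
$$\varepsilon_A\le\min(q_1,q_2)+f\le\min(q_1,q_2)(q_1+q_2+f)+f\le2q_1q_2+2f.$$
In both cases,
$$\sqrt{\varepsilon_A}\le\sqrt{q_{12}}+\sqrt{2q_1q_2}+\sqrt{2f}.\tag{4}$$

Now condition on $O_{A_1}\vee O_{A_2}$, which is contained in $O_A$. By independence, the conditional expectations of $q_i$ and $q_{12}$ are $\varepsilon_{A_i}$ and $\varepsilon_{A_1}\varepsilon_{A_2}$. By Cauchy–Schwarz, the conditional expectations of $\sqrt{q_{12}}$ and $\sqrt{q_1q_2}$ are then both at most $\sqrt{\varepsilon_{A_1}\varepsilon_{A_2}}$. Also $\mathbb E\sqrt f\le\sqrt{\mathbb P(F)}$, which is negligible. Taking expectations in (4) and using independence again, we obtain constants $C_1,c_1>0$ with
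$$\beta(n)\le3\,\beta(\lfloor n/2\rfloor)\,\beta(\lceil n/2\rceil)+C_1e^{-c_1n}.\tag{5}$$

*Step 4: solving the recursion.* Choose $N\ge1$ such that $\beta(n)\le\frac1{12}$ and $C_1e^{-c_1n/2}\le\frac1{12}$ for all $n\ge N$. Choose $0<c_2\le c_1/2$ with $e^{-2c_2N}\ge\frac12$. We claim that
$$\beta(n)\le\tfrac16e^{-c_2n}\qquad(n\ge N).$$
For $N\le n\le2N$ this holds by the choice of $c_2$. For $n>2N$ it follows inductively from (5), because $\frac3{36}+\frac1{12}=\frac16$. Hence $\mathbb E\,\varepsilon_A\le\beta(n)$ is negligible.

Finally, return to the unconditioned measure. The $\sigma$-algebra $\mathcal F_A$ has $2^{O(n^k)}$ atoms. Applying Lemma 1.1 on each of the finitely many atoms $\Omega_0$, we find that $H(\mathcal F_A\mid O_A\vee\mathcal F_\emptyset)$ is negligible. So is $H(\mathcal F_\emptyset\mid O_A)$, by Lemma 2.2(c). Their sum is $D(n)$. ∎

**Corollary 2.5.** *Let $Y$ and $Y'$ be definable from $X$, and let $\mathcal F=\sigma(Y)$. Then $\iota(Y_A)\approx\iota(\mathcal F_A)$. If $\sigma(Y')\subseteq\mathcal F$, then $H(Y'_A\mid Y_A)$ is negligible.*

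*Proof.* The first assertion follows from Theorem 2.4 and (1). For the second, note that $\sigma(Y'_A)\subseteq\mathcal F_A$. ∎

## 3. Entropy functions of invariant measures of finite type

In this section we show that the information lost in passing from $X$ to a factor is, up to a negligible error, a sum of local terms. The key point is that adding a point changes this loss by the corresponding loss for the link. Taking expectations then gives the entropy polynomial.

**Definition 3.1.** A **local family rooted at $R$** is a $G_R$-equivariant family of real random variables $u_S$, indexed by the finite sets $S\subseteq\mathbb N\setminus R$, such that $u_S$ is a function of $X_{R\cup S}$ and $u_S=0$ for $|S|>k$.

**Lemma 3.2.** *If $(u_S)$ is a local family and $\sum_{S\subseteq A}u_S\approx0$, then every $u_S$ is zero almost surely.*

*Proof.* Write $\Sigma_A$ for the sum and $n=|A|$. The $u_S$ are uniformly bounded, so $\|\Sigma_A\|_\infty=O(n^k)$. Hence $\mathbb E\,\Sigma_A^2\to0$.

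Expand the square, and group the pairs $(S,S')$ according to $S\cup S'$. By equivariance, there are constants $b_j$ such that
$$\mathbb E\,\Sigma_A^2=\sum_{j\le2k}b_j\binom nj\qquad\text{for every }n\ge0.$$
A polynomial that tends to zero vanishes identically. So $\Sigma_A=0$ for every $A$, and induction on $|S|$ gives $u_S=0$. ∎

For an $R$-factor $\mathcal F$, define its **loss** on $A$ to be
$$\delta_A(\mathcal F)=\iota(X_{R\cup A})-\iota(\mathcal F_A).$$

**Lemma 3.3.** *For every $R$-factor $\mathcal F$ and $v\notin R\cup A$,*
$$\delta_{A+v}(\mathcal F)-\delta_A(\mathcal F)\approx\delta_A(\mathcal F^v).$$

*Proof.* Let $O$ be the observation $(\mathcal F_A)$, so that $O^v_A=\mathcal F_{A+v}\vee\sigma(X_{R\cup A})$. The two terms of this join contain $\mathcal F_A$, and by Lemma 2.2(b) they are conditionally independent given it. Hence
$$\iota(O^v_A)=\iota(\mathcal F_{A+v})+\iota(X_{R\cup A})-\iota(\mathcal F_A).$$
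It follows that
$$\delta_{A+v}(\mathcal F)-\delta_A(\mathcal F)=\iota(X_{R\cup A+v})-\iota(O^v_A)=\delta_A(\mathcal F^v)+\bigl(\iota(\mathcal F^v_A)-\iota(O^v_A)\bigr).$$
The last term has negligible $L^1$-norm, by (1) and Theorem 2.4. ∎

**Proposition 3.4.** *For every $R$-factor $\mathcal F$ there is a local family $(u_S)$ rooted at $R$, with $u_S=0$ whenever $|R|+|S|>k$, such that*
$$\delta_A(\mathcal F)\approx\sum_{S\subseteq A}u_S.$$

*Proof.* We use downward induction on $|R|$. If $|R|>k$, the loss is zero. Suppose that $|R|\le k$, and abbreviate $\delta_A(\mathcal F)$ to $\delta_A$.

Apply the inductive hypothesis to one link of $\mathcal F$, and transport the resulting family to the other links by $G_R$. We obtain local families $(w^v_U)$ rooted at $R+v$, with $w^v_U=0$ when $|R|+1+|U|>k$. By Lemma 3.3,
$$\delta_{A+v}-\delta_A\approx\sum_{U\subseteq A}w^v_U.\tag{6}$$

For distinct $v,v'\notin R\cup A$, we can use (6) to compute the second difference
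$$\delta_{A+v+v'}-\delta_{A+v}-\delta_{A+v'}+\delta_A$$
in two ways. This gives
$$\sum_{U\subseteq A}\bigl(w^v_{U+v'}-w^{v'}_{U+v}\bigr)\approx0.$$
The summands form a local family rooted at $R+v+v'$, so they vanish by Lemma 3.2. For nonempty $S$, the variable $u_S=w^v_{S\setminus\{v\}}$ therefore does not depend on the choice of $v\in S$.

It remains to find $u_\emptyset$. Put
$$r_A=\delta_A-\sum_{\emptyset\ne S\subseteq A}u_S.$$
By (6), we have $r_{A+v}\approx r_A$. Summing a geometric series, we see that $\sup_{B\supseteq A}\|r_B-r_A\|_1$ is negligible. So the net $(r_A)$ converges in $L^1$ to some $u_\emptyset$, and $r_A\approx u_\emptyset$. The net is equivariant, so its limit is $G_R$-invariant. By Lemma 2.2(a), the limit is a function of $X_R$. ∎

We can now prove the main result of this section.

**Theorem 3.5.** *Let $Y$ be definable from a block model $X$ of order $k$, and let $\mu$ be the distribution of $Y$. There are a real function $g$ on isomorphism types and a constant $c>0$ such that*
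$$\mathbb E\,\Bigl|-\log\mu_n(\{Y_{[n]}\})-\sum_{S\subseteq[n],\ |S|\le k}g(X_S)\Bigr|=O(e^{-cn}).$$
*In particular, with $a_j=\mathbb E\,g(X_{[j]})$,*
$$\mathrm{Ent}(\mu)(n)=\sum_{j=0}^ka_j\binom nj+O(e^{-cn}).$$
*For fixed $X$, the function $g$ and the coefficients $a_j$ depend only on the factor $\sigma(Y)$.*

*Proof.* Let $\mathcal F=\sigma(Y)$. By Corollary 2.5, Lemma 1.3(a) and Proposition 3.4,
$$\iota(Y_A)\approx\iota(\mathcal F_A)=\iota(X_A)-\delta_A(\mathcal F)\approx\sum_{S\subseteq A,\ |S|\le k}\bigl(\kappa(X_S)-u_S\bigr).$$
By equivariance, $u_S$ depends only on the isomorphism type of $X_S$. Put $g(X_S)=\kappa(X_S)-u_S$, which is defined in terms of $X$ and $\mathcal F$ alone. Taking expectations gives the second formula. ∎

We call $\sum_ja_j\binom nj$ the **entropy polynomial** of $\mu$, or of $Y$.

**Corollary 3.6.** *Let $L$ be finite, with all relations of arity $k$, and let $W$ be a step extended $L$-hypergraphon. Then the entropy function of $G(\mathbb N,W)$ is a polynomial of degree at most $k$, up to an error $O(e^{-cn})$. The coefficient of $\binom nk$ is $\int H(W(z))\,dz$.*

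*Proof.* Combine Lemma 1.5 with Theorem 3.5. The coefficient is $\lim_n\mathrm{Ent}(n)/\binom nk$, which equals the integral by [AFP18, Theorem 2.7]. ∎

The error cannot in general be made smaller than exponential. Let $X$ be the random graph with edge probability $\frac12$, and let $Y$ be its hypergraph of triangles. Except with exponentially small probability, every edge of $X_{[n]}$ lies in a triangle, so the entropy polynomial is $\binom n2$. On the other hand, if $0$ and $1$ have no common neighbor in $[n]$, then $Y_{[n]}$ and the remaining edges say nothing about the pair $\{0,1\}$. Hence
$$\binom n2-H(Y_{[n]})\ge(3/4)^{n-2}.$$

The hypothesis of finite type cannot be dropped either. For $k\ge2$, there are random $k$-uniform hypergraphs whose entropy function is both $o(n^k)$ and $\Omega(n^k/\log n)$, by [AFP18, Theorem 3.5].

Theorem 3.5 contains the finite-field case of the polynomiality theorem of [CEFN14]. Write a finitely generated FI-module over $\mathbb F_q$ as $M/N$, where $M$ is a finite sum of modules with bases of injective tuples. Let $X$ assign independent uniform field elements to these basis vectors, and let $Y_A$ record the restriction of the resulting functional to $N(A)$. Then $H(Y_A)=\dim N(A)\cdot\log q$. A sufficiently high difference of the integer sequence $\dim N([n])$ therefore tends to zero, and so is eventually zero.

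## 4. The factors of a block model

In this section we show that $X$ has only finitely many factors. We again use induction on the root, so the task is to show that only finitely many $R$-factors have a given link. Nested factors with the same link differ by a bounded amount of entropy (Lemma 4.2). A bounded amount of entropy can only record the choice of one relabeling rule, applied everywhere (Lemma 4.3), and there are finitely many such rules.

**Definition 4.1.** For $R$-factors $\mathcal F\subseteq\mathcal G$, the **entropy gap** is
$$d(\mathcal G,\mathcal F)=\sup_AH(\mathcal G_A\mid\mathcal F)\in[0,\infty].$$

By Lemma 2.2(b), the quantity $H(\mathcal G_A\mid\mathcal F)$ equals $H(\mathcal G_A)-H(\mathcal F_A)$, and it increases with $A$. Hence $d$ is additive along chains. Let $p_R$ be the least positive probability of a value of $X_R$.

By Lemma 2.2(a), the block model $X$ is ergodic exactly when $X_\emptyset$ is almost surely constant.

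**Lemma 4.2.** *Let $\mathcal F\subseteq\mathcal G$ be $R$-factors.*

(a) *If $\mathcal F^v=\mathcal G^v$, then $d(\mathcal G,\mathcal F)<\infty$.*

(b) *If $\mathcal F\ne\mathcal G$, then $d(\mathcal G,\mathcal F)\ge p_R$.*

(c) *If $R=\emptyset$ and $X$ is ergodic, then $d(\mathcal G,\mathcal F)$ is infinite or is the logarithm of a positive integer.*

*Proof.* Put
$$j_A=\iota(\mathcal G_A)-\iota(\mathcal F_A)=\delta_A(\mathcal F)-\delta_A(\mathcal G).$$
If the links agree, Lemma 3.3 gives $j_{A+v}\approx j_A$. So $\mathbb E\,j_A$ is bounded, which proves (a).

By Lemma 2.2(b), the variable $2^{-j_A}$ is the mass that the conditional distribution given $\mathcal F$ assigns to the true atom of $\mathcal G_A$. Hence $j_A$ increases with $A$. Its limit $j$ is $G_R$-invariant and has expectation $d(\mathcal G,\mathcal F)$. By Lemma 2.2(a), it is a function of $X_R$.

If $\mathcal F\ne\mathcal G$, then some $\mathcal G_A$ is not contained in $\mathcal F$. With positive probability the true atom of $\mathcal G_A$ then has conditional mass at most $\frac12$. So the event $j\ge1$ has positive probability, and therefore probability at least $p_R$. This proves (b).

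In (c), the variable $j$ is constant. Suppose that it is finite. The conditional distribution of the sequence of atoms $(\mathcal G_{[n]})_n$ given $\mathcal F$ almost surely assigns mass $2^{-j}$ to the true sequence. It is therefore uniform on $2^j$ points, so $2^j$ is an integer. ∎

Fix $R$ and $m\ge1$. In what follows, $a$ ranges over the $m$-tuples of distinct points outside $R$, and we also write $a$ for the set of its entries. Let $\xi_a$ be the quantifier-free type in $X$ of the increasing enumeration of $R$ followed by $a$. These variables take values in a finite set $Q$.

**Lemma 4.3.** *Let $X'$ be a random structure in the language of $X$, coupled with $X$ in a $G_R$-invariant way. Let $\psi$ be a function on $Q$, and put $Z_a=\psi(\xi_a(X'))$. Suppose that, for some finite $K$,*
$$H\bigl((Z_a)_{a\subseteq A}\mid X_{R\cup A}\bigr)\le K\qquad\text{for all }A.$$
*Then there is a $G_R$-invariant random function $\varphi\colon Q\to\psi(Q)$ such that almost surely $Z_a=\varphi(\xi_a)$ for all $a$.*

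*Proof.* Let $a_1,a_2,\dots$ be disjoint tuples. For $N\ge2$, put
$$I_N=I\bigl(Z_{a_1},\dots,Z_{a_N}\,;\,X_{R\cup a_1\cup\dots\cup a_N}\bigm|\xi_{a_1},\dots,\xi_{a_N}\bigr).$$
We first show that $I_N=0$.

Take a prime $q\ge N$, and index $Nq$ disjoint tuples by $[N]\times\mathbb Z_q$. Consider the $q^2$ lines $\{(i,s+ti):i\in[N]\}$, for $s,t\in\mathbb Z_q$. Two distinct lines share at most one index. Write $\Xi$ and $Z$ for the families of the $\xi_a$ and $Z_a$ over all $Nq$ tuples, and $\Xi_\ell$ and $Z_\ell$ for the subfamilies on a line $\ell$. Let $X_\ell$ be the restriction of $X$ to $R$ together with the tuples on $\ell$.

Apply Lemma 1.3(b), with $\mathcal K$ the family of subsets of the sets $R\cup a$, for $a$ among these tuples. It shows that the $X_\ell$ are conditionally independent given $\Xi$, and that $H(X_\ell\mid\Xi)=H(X_\ell\mid\Xi_\ell)$. Hence
$$Nq\log|Q|\ \ge\ I\bigl(Z;(X_\ell)_\ell\mid\Xi\bigr)\ \ge\ \sum_\ell\bigl(H(X_\ell\mid\Xi_\ell)-H(X_\ell\mid\Xi_\ell,Z_\ell)\bigr)\ =\ q^2I_N.$$
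Letting $q\to\infty$ gives $I_N=0$. By the hypothesis, it follows that
$$H(Z_{a_1},\dots,Z_{a_N}\mid\xi_{a_1},\dots,\xi_{a_N})\le K.\tag{7}$$

The sequence of pairs $(\xi_{a_i},Z_{a_i})$ is exchangeable. By de Finetti's theorem, it is conditionally i.i.d. given its limiting empirical distribution $\theta$. Conditioning further on $\theta$ in (7), we obtain
$$N\cdot H(Z_{a_1}\mid\xi_{a_1},\theta)\le K\qquad\text{for all }N.$$
So $\theta$ is almost surely supported on the graph of a function. Let $\varphi$ be the first such function in a fixed enumeration. Then $Z_{a_1}=\varphi(\xi_{a_1})$ almost surely.

A finitely supported permutation changes only finitely many of the pairs, so $\theta$ and $\varphi$ are $G_R$-invariant. Every tuple $a$ is a $G_R$-translate of $a_1$, and the lemma follows. ∎

**Theorem 4.4.** *For every finite $R$, a block model has only finitely many $R$-factors. In particular, it has only finitely many invariant sub-$\sigma$-algebras modulo null sets.*

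*Proof.* If $|R|>k$, the only $R$-factor is $\sigma(X)$. Suppose inductively that there are finitely many $(R+v)$-factors. Divide the $R$-factors into finitely many classes according to their link at $v$, and fix one class. We must show that it is finite.

Let $\mathcal G$ be the join of all members of the class. Taking links commutes with joins, so $\mathcal G$ belongs to the class.

*Step 1: $\mathcal G$ has a finite generator.* For $m\ge k$, let $\mathcal G^{(m)}$ be the join of the $\mathcal G_A$ with $|A|=m$. It contains $\mathcal B^R$, since all relations have arity at most $k$. Thus the $\mathcal G^{(m)}$ form an increasing sequence of $R$-factors with join $\mathcal G$.

Their links also increase, and take finitely many values, so they are eventually equal to $\mathcal G^v$. By Lemma 4.2(a), the gap $d(\mathcal G,\mathcal G^{(m)})$ is eventually finite. By additivity and Lemma 4.2(b), each later strict increase of $\mathcal G^{(m)}$ reduces this gap by at least $p_R$. Hence $\mathcal G^{(m)}=\mathcal G$ for some $m$.

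Fix this $m$, and choose a function $\psi$ on $Q$ such that $\psi(\xi_a)$ generates $\mathcal G_a$. By equivariance, the same $\psi$ works for every $a$. For any function $f$ on $Q$, write $\hat f(X)=(f(\xi_a))_a$. Then $\hat\psi(X)$ generates $\mathcal G$.

*Step 2: each member of the class is determined by finite data.* Let $\mathcal F$ belong to the class. Let $(X,X')$ be the relatively independent self-joining over $\mathcal F$, defined by
$$\mathbb P(X\in E,\ X'\in E')=\mathbb E\bigl(\mathbb P(E\mid\mathcal F)\,\mathbb P(E'\mid\mathcal F)\bigr).$$
This coupling is $G_R$-invariant. Taking $E'$ to be the complement of $E$ shows that
$$E\in\mathcal F\quad\Longleftrightarrow\quad\mathbf 1_E(X)=\mathbf 1_E(X')\ \text{ almost surely}.\tag{8}$$

Put $Z_a=\psi(\xi_a(X'))$. By (8), the structures $X$ and $X'$ lie in the same atom of $\mathcal F_A$, and $X_{R\cup A}$ determines that atom. Therefore
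$$H\bigl((Z_a)_{a\subseteq A}\mid X_{R\cup A}\bigr)\le H(\mathcal G_A\mid\mathcal F_A)\le d(\mathcal G,\mathcal F).$$
The right-hand side is finite by Lemma 4.2(a). So Lemma 4.3 gives an invariant random function $\varphi$ with $\hat\psi(X')=\hat\varphi(X)$ almost surely. Define
$$\Phi(\mathcal F)=\{(x,f):\mathbb P(X_R=x,\ \varphi=f)>0\}.$$

The variable $\mathbb P(\varphi=f\mid X)$ is $G_R$-invariant, so it is a function of $X_R$ by Lemma 2.2(a). Thus, for $(x,f)\in\Phi(\mathcal F)$, the distribution of $X$ given $X_R=x$ and $\varphi=f$ is its distribution given only $X_R=x$.

Every event of $\mathcal G$ has the form $\{\hat\psi(X)\in D\}$ for a Borel set $D$. By (8) and the previous paragraph, this event belongs to $\mathcal F$ exactly when, for every $(x,f)\in\Phi(\mathcal F)$,
$$\mathbf 1_D(\hat\psi(X))=\mathbf 1_D(\hat f(X))\quad\text{almost surely on }\{X_R=x\}.$$
Since $\mathcal F\subseteq\mathcal G$, the set $\Phi(\mathcal F)$ determines $\mathcal F$. But $\Phi(\mathcal F)$ is a subset of a finite set that depends only on the class. Hence the class is finite. ∎

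**Theorem 4.5.** *Let $X$ be a block model.*

(a) *Among all structures definable from $X$, in all countable languages, only finitely many entropy polynomials occur.*

(b) *If $Y$ is an $L$-structure definable from $X$, then there is a finite $L_0\subseteq L$ whose reduct $Y^0$ satisfies $H(Y_{[n]}\mid Y^0_{[n]})=O(e^{-cn})$ for some $c>0$.*

(c) *Suppose that $X$ is ergodic, and that $Y$ and $Y'$ are definable from $X$. Up to an exponentially small error, $H(Y'_{[n]}\mid Y_{[n]})$ is either a nonconstant polynomial or $\log N$ for a positive integer $N$. The case $N=1$ occurs exactly when $\sigma(Y')\subseteq\sigma(Y)$.*

*Proof.* Part (a) follows from Theorems 3.5 and 4.4.

For (b), exhaust $L$ by an increasing sequence of finite sublanguages. By Theorem 4.4, the factors that they generate are eventually equal to $\sigma(Y)$. Now apply Corollary 2.5.

For (c), apply Theorem 3.5 to $Y$ and to the combined structure $(Y,Y')$. This shows that the conditional entropy is a polynomial up to a negligible error. By Corollary 2.5, its limit is $d(\sigma(Y,Y'),\sigma(Y))$. The assertions now follow from Lemma 4.2(b) and (c). ∎

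Theorem 4.4 also has a purely algebraic consequence. For related results on permutation modules and finite covers, see [AZ86] and [Gra97].

**Corollary 4.6.** *Let $\Gamma$ be a finite group, and let $\mathbb N^{(k)}$ be the set of injective $k$-tuples. Then $\Gamma^{\mathbb N^{(k)}}$ has only finitely many closed subgroups that are invariant under permutations of $\mathbb N$.*

*Proof.* A Haar-random element $X$ of $\Gamma^{\mathbb N^{(k)}}$ is a block model. For a closed invariant subgroup $\Lambda$, let $\Lambda_A$ be its projection to the tuples from $A$. Let $Y^\Lambda$ be the definable structure that records the cosets $X_A\Lambda_A$.

Suppose that $\Lambda'$ is another such subgroup and $\gamma\in\Lambda\setminus\Lambda'$. Since $\Lambda'$ is closed, some projection $\gamma_A$ lies outside $\Lambda'_A$. Right multiplication by $\gamma$ preserves Haar measure and fixes $Y^\Lambda$, but it always changes $Y^{\Lambda'}_A$. So distinct subgroups give distinct factors. ∎

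We now explain the connection with reducts. Suppose that $X$ is ergodic. By Lemma 1.3(b), every one-point extension that has positive probability is almost surely realized. Hence $X$ is almost surely isomorphic to a fixed homogeneous structure $M$. For a factor $\mathcal F$, the atoms of the algebras $\mathcal F_{[n]}$ define a reduct of $M$.

By Lemma 2.2(b), two configurations in the same atom of $\mathcal F_A$ extend to the same atoms of $\mathcal F_{A+v}$. A back-and-forth argument then shows that the atoms are exactly the types of injective tuples in this reduct. Thus distinct factors give distinct reducts. Not every reduct arises in this way: when $p\ne\frac12$, the parity hypergraph of the introduction is a proper reduct that generates all of $\sigma(X)$.

For example, the random graph has five reducts [Tho91]. They are the graph itself, the graph up to complementation, the graph up to switching, the graph up to both, and the pure set. Together with Theorem 3.5, this shows that every structure definable from the random graph with edge probability $\frac12$ has entropy exponentially close to one of
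$$\binom n2,\qquad\binom n2-1,\qquad\binom{n-1}2,\qquad\binom{n-1}2-1,\qquad0.$$

We leave open whether Theorem 3.5 has a converse. Hatami and Norine [HN13] showed that a random-free graphon with linear entropy need not be a step function. Must an invariant measure for a finite language have finite type if its entropy function is within $O(e^{-cn})$ of a polynomial?

## References

[AFP18] N. Ackerman, C. Freer, and R. Patel, *The entropy function of an invariant measure*, arXiv:1809.02290 (2018).

[Ald85] D. J. Aldous, *Exchangeability and related topics*, Lecture Notes in Math. 1117, Springer, 1985, pp. 1–198.

[Arı09] E. Arıkan, *Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels*, IEEE Trans. Inform. Theory **55** (2009), 3051–3073.

[Aus08] T. Austin, *On exchangeable random variables and the statistics of large graphs and hypergraphs*, Probab. Surv. **5** (2008), 80–145.

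[AZ86] G. Ahlbrandt and M. Ziegler, *Quasi-finitely axiomatizable totally categorical theories*, Ann. Pure Appl. Logic **30** (1986), 63–82.

[CEF15] T. Church, J. S. Ellenberg, and B. Farb, *FI-modules and stability for representations of symmetric groups*, Duke Math. J. **164** (2015), 1833–1910.

[CEFN14] T. Church, J. S. Ellenberg, B. Farb, and R. Nagpal, *FI-modules over Noetherian rings*, Geom. Topol. **18** (2014), 2951–2984.

[CrT18] H. Crane and H. Towsner, *Relatively exchangeable structures*, J. Symb. Log. **83** (2018), 416–442.

[CT06] T. M. Cover and J. A. Thomas, *Elements of information theory*, 2nd ed., Wiley, 2006.

[ES12] G. Elek and B. Szegedy, *A measure-theoretic approach to the theory of dense hypergraphs*, Adv. Math. **231** (2012), 1731–1772.

[Gra97] D. G. D. Gray, *The structure of some permutation modules for the symmetric group of infinite degree*, J. Algebra **193** (1997), 122–143.

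[HN13] H. Hatami and S. Norine, *The entropy of random-free graphons and properties*, Combin. Probab. Comput. **22** (2013), 517–526.

[Jan13] S. Janson, *Graphons, cut norm and distance, couplings and rearrangements*, NYJM Monographs 4, 2013.

[Kal02] O. Kallenberg, *Foundations of modern probability*, 2nd ed., Springer, 2002.

[LM26] C. Loehde-Woolard and F. G. Meyer, *Explicit bounds on the entropy of piecewise Hölder graphon models*, arXiv:2608.26501 (2026).

[LS15] L. Lovász and B. Szegedy, *The automorphism group of a graphon*, J. Algebra **421** (2015), 136–166.

[Tho91] S. Thomas, *Reducts of the random graph*, J. Symbolic Logic **56** (1991), 176–181.

[Tho96] S. Thomas, *Reducts of random hypergraphs*, Ann. Pure Appl. Logic **80** (1996), 165–193.

[ZT21] Q. Zhang and V. Y. F. Tan, *Exact recovery in the general hypergraph stochastic block model*, arXiv:2105.04770 (2021).
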